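# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR ASYNCHRONOUS Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the central limit theorem for asynchronous Q-learning stated by Shi, Dong, and Peng (2025). We treat a block of updates as a single Euler step and show that it contracts the Wasserstein distance to the normal limit, up to a small error. This one inequality yields both stability and asymptotic normality. The argument needs no Poisson equation, no prior convergence result, and no separate moment bound for the normalized iterates. It covers both step-size regimes, rewards with only a finite variance, and singular covariance matrices.

## 1 INTRODUCTION

Q-learning (Watkins and Dayan 1992) is a basic algorithm of reinforcement learning. Its asynchronous version learns from a single trajectory, so its accuracy depends on the policy that collects the data. Shi, Dong, and Peng (2025) describe this dependence by a central limit theorem (CLT) and use the limiting covariance to design exploration policies. They outline a derivation that adapts the theory of Borkar et al. (2024) to the nonsmooth mean flow of Q-learning.

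Existing routes to such a CLT have several stages. Borkar et al. (2024) solve a Poisson equation, prove stability through a scaled differential equation, bound fourth moments, and pass through a functional CLT. Fort (2015) needs only local smoothness but takes convergence of the iterates as an input. She separates a linear recursion from a remainder and handles Markovian data with two Poisson equations. Zhang and Xie (2026a) obtain sharp rates under local smoothness, assuming a moment bound on the normalized iterates. The last two results also require more than two noise moments and a positive definite noise covariance. Positive definiteness fails whenever some action has a deterministic reward and successor, as in the River Swim example of Shi, Dong, and Peng (2025).

In this paper, we replace these stages by one recursion for the distance $d_t$ between the normalized error and its proposed limit. If the step sizes between times $n$ and $t$ add up to roughly $\eta$, then
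$$d_t\le(1-c\eta+C\eta^2)\,d_n+C\eta^{3/2}$$
for large $t$, with $c>0$. Two features keep the proof short. First, we send $t\to\infty$ before $\eta\to0$, so the data enter only through textbook limit theorems for unweighted sums that do not involve the iterates. Second, the only moment of the iterates that we need is controlled by $d_n$ itself, so the contraction absorbs it.

Several ingredients have precedents. Blocking by accumulated step size is standard in the ODE method (Borkar and Meyn 2000). Blockwise Gaussian approximation of the noise appears in Kong and Srikant (2026) and Zhang and Xie (2026b). Closest in structure is Seo (2026), who combines a one-block Gaussian approximation with contraction for constant-step stochastic gradient descent, using two Poisson equations for the block estimate. Deriving a limit law from a recursive distance inequality is the idea of the contraction method (Rösler and Rüschendorf 2001). Our contribution is to arrange these ideas into a complete elementary proof. Unlike the quantitative results above, it provides no convergence rate.

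Section 2 describes the algorithm and states the theorem. Section 3 contains the proof, and Section 4 concludes.

## 2 ASYNCHRONOUS Q-LEARNING

Let $\mathscr S$ and $\mathscr A$ be finite state and action spaces, let $D=|\mathscr S\times\mathscr A|$, and let $\gamma\in(0,1)$. At time $t\ge1$, the agent draws $a_t\sim\pi(\cdot|s_t)$ from a fixed policy. Write $x_t=(s_t,a_t)$. Given the past and $x_t=x$, the reward $r_t$ and the next state $s_{t+1}$ are independent, with laws depending only on $x$. The reward has mean $R(x)$ and finite variance $\sigma^2(x)$. The law of the next state is the row $\mathbf P_x$ of the transition matrix $\mathbf P$.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $e_x\in\mathbb R^D$ is a coordinate vector. Put $V_Q(s)=\max_aQ(s,a)$, so that $\|V_Q-V_{Q'}\|\le\|Q-Q'\|$. The optimal Q-table solves $Q^*=R+\gamma\mathbf PV^*$, where $V^*=V_{Q^*}$. The algorithm is
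$$Q_t=Q_{t-1}+\alpha_t\,e_{x_t}\big(r_t+\gamma V_{Q_{t-1}}(s_{t+1})-Q_{t-1}(x_t)\big),\qquad \alpha_t=\frac{k^\rho}{(t+k)^\rho},$$
where $Q_0$ is independent of the trajectory. (The factor $\gamma$ is missing from the displayed update in the source paper, but is present in its lemma and theorem.)

**Assumption 1** The chain $(x_t)$ is irreducible and aperiodic.

**Assumption 2** Each state $s$ has exactly one action $a^*(s)$ that maximizes $Q^*(s,\cdot)$.

Let $\lambda>0$ be the stationary distribution of $(x_t)$, and set
$$\Lambda=\operatorname{diag}(\lambda),\qquad \kappa=(1-\gamma)\min_x\lambda(x)\in(0,1).$$

### 2.1 Mean flow and asymptotic variance

Write $y_t=(x_t,s_{t+1})$. The error $\Delta_t=Q_t-Q^*$ satisfies
$$\Delta_t=\Delta_{t-1}+\alpha_t\big(g(\Delta_{t-1},y_t)+\zeta_t\big),\tag{1}$$
where
$$g(u,(x,s'))=e_x\big(\gamma V_{Q^*+u}(s')-\gamma V^*(s')-u(x)\big),\qquad \zeta_t=e_{x_t}\big(r_t+\gamma V^*(s_{t+1})-Q^*(x_t)\big).$$
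Each $g(\cdot,y)$ is 2-Lipschitz and vanishes at $0$. With $\mu(x,s')=\lambda(x)\mathbf P_x(s')$, the mean flow is
$$\bar g(u)=\sum_y\mu(y)g(u,y)=\Lambda\big(\gamma\mathbf P(V_{Q^*+u}-V^*)-u\big).$$
Define $A=\Lambda(\gamma\mathbf P^{\pi^*}-I)$, where $(\mathbf P^{\pi^*}u)(x)=\sum_{s'}\mathbf P_x(s')u(s',a^*(s'))$. The next two facts are known (Chen et al. 2021; Shi, Dong, and Peng 2025), and we include their proofs.

**Lemma 1** (a) For $0\le\eta\le1$, the map $u\mapsto u+\eta\bar g(u)$ is $(1-\kappa\eta)$-Lipschitz. (b) In a neighborhood of $0$, $\bar g(u)=Au$.

*Proof.* Coordinate $x$ of the map in (a) is $(1-\eta\lambda(x))u(x)+\eta\gamma\lambda(x)\mathbf P_x(V_{Q^*+u}-V^*)$. Its Lipschitz constant is at most $1-\eta(1-\gamma)\lambda(x)$. For (b), Assumption 2 implies that $a^*(s)$ still maximizes $(Q^*+u)(s,\cdot)$ when $u$ is small. Then $V_{Q^*+u}(s)-V^*(s)=u(s,a^*(s))$. □

Let $\mathscr F_t$ be generated by $Q_0$, $x_1,\dots,x_{t+1}$, and $r_1,\dots,r_t$. The Bellman equation and conditional independence give
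$$\mathbb E[\zeta_t|\mathscr F_{t-1}]=0,\qquad \mathbb E[\zeta_t\zeta_t^\top|\mathscr F_{t-1}]=v(x_t)e_{x_t}e_{x_t}^\top,\tag{2}$$
where $v(x)=\sigma^2(x)+\gamma^2\big(\mathbf P_xV^{*2}-(\mathbf P_xV^*)^2\big)$ and $V^{*2}$ is the entrywise square. The stationary covariance of the noise is therefore
$$\Sigma_\zeta=\operatorname{diag}\big(\lambda(x)v(x)\big).$$

For $0\le\alpha<2\kappa$, put $B=A+\frac\alpha2I$ and $c=\kappa-\frac\alpha2>0$. Lemma 1 gives $\|I+A\|\le1-\kappa$. Hence $\|B\|\le3$, and every eigenvalue of $B$ has real part at most $-c$. The Lyapunov equation
$$B\Sigma_Q+\Sigma_QB^\top+\Sigma_\zeta=0\tag{3}$$
thus has the unique solution $\Sigma_Q=\int_0^\infty e^{\tau B}\Sigma_\zeta e^{\tau B^\top}d\tau$, which is positive semidefinite.

**Theorem 1** (CLT; Shi, Dong, and Peng 2025) Let Assumptions 1 and 2 hold, together with one of the following conditions:

(i) $\frac12<\rho<1$, $k>0$, and $\alpha=0$;

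(ii) $\rho=1$, $0<1/k<2(1-\gamma)\min_x\lambda(x)$, and $\alpha=1/k$.

Then
$$Z_t:=\frac{Q_t-Q^*}{\sqrt{\alpha_t}}\overset{w}{\Longrightarrow}N(0,\Sigma_Q).$$

In both cases, $0\le\alpha<2\kappa<2$ and $1/((t+k)\alpha_t)\to\alpha$. This allows us to treat them together.

## 3 PROOF OF THE CENTRAL LIMIT THEOREM

By conditioning on $Q_0$ and using bounded convergence, we may take $Q_0$ to be deterministic. Each $Z_t$ is then integrable by (1). For integrable random vectors, define the Wasserstein distance
$$d(U,U')=\sup\big\{|\mathbb E\phi(U)-\mathbb E\phi(U')|:\ \phi:\mathbb R^D\to\mathbb R\text{ is 1-Lipschitz for }\|\cdot\|\big\}.$$
It depends only on the two laws, obeys the triangle inequality, and is at most $\mathbb E\|U-U'\|$. Convergence in $d$ implies weak convergence.

Let $G\sim N(0,\Sigma_Q)$ and $W\sim N(0,\Sigma_\zeta)$ be independent of each other and of the trajectory. We will show that $d_t:=d(Z_t,G)\to0$.

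Fix $\eta\in(0,1/8]$. Constants denoted by $C$ or implied by $O(\cdot)$ may change from line to line, but never depend on $t$ or $\eta$. The threshold in "for large $t$" may depend on $\eta$, and $o(1)$ refers to $t\to\infty$ with $\eta$ fixed.

### 3.1 Limit theorems for the sampled data

We use two textbook limit theorems.

- *Ergodic theorem* (Norris 1997, Theorem 1.10.2). The visit frequencies of a finite irreducible Markov chain converge almost surely to its stationary probabilities.
- *Martingale CLT* (Hall and Heyde 1980, Corollary 3.1, with the Cramér–Wold device). Let $\xi_j$ be square-integrable martingale differences in $\mathbb R^D$. Suppose that $m^{-1}\sum_{j\le m}\mathbb E[\xi_j\xi_j^\top|\mathscr F_{j-1}]$ converges in probability to a constant matrix $\Sigma$, possibly singular. Suppose also that $m^{-1}\sum_{j\le m}\mathbb E[\|\xi_j\|^2\mathbf 1\{\|\xi_j\|>\epsilon\sqrt m\}]\to0$ for every $\epsilon>0$. Then $m^{-1/2}\sum_{j\le m}\xi_j\overset{w}{\Longrightarrow}N(0,\Sigma)$.

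**Lemma 2** For every starting pair $x_1$, as $m\to\infty$,
$$\sum_y\mathbb E\Big|\frac1m\sum_{j=1}^m\mathbf 1\{y_j=y\}-\mu(y)\Big|\to0\qquad\text{and}\qquad d\Big(\frac1{\sqrt m}\sum_{j=1}^m\zeta_j,\ W\Big)\to0.$$

*Proof.* The variables $\mathbf 1\{y_j=(x,s')\}-\mathbf P_x(s')\mathbf 1\{x_j=x\}$ are bounded martingale differences, so their averages tend to $0$ in $L^2$. The ergodic theorem and bounded convergence now give the first limit.

By (2) and the ergodic theorem, the averaged conditional covariances of $\zeta_j$ tend to $\Sigma_\zeta$. The Lindeberg condition holds because, given $\mathscr F_{j-1}$, the vector $\zeta_j$ has one of $D$ fixed square-integrable laws. The normalized sums therefore converge weakly to $W$, and Skorokhod's representation provides copies that converge almost surely. Their second moments are bounded by (2), so the copies also converge in $L^1$. This gives the second limit. □

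Let $\delta_m\to0$ be the maximum of the two quantities in Lemma 2 over the $D$ starting pairs. By the Markov property, $\delta_m$ also bounds these quantities for the observations $j=n+1,\dots,n+m$, conditionally on $\mathscr F_n$, for every $n$.

We also record that, for deterministic weights $w_j$, orthogonality of martingale differences gives
$$\mathbb E\Big\|\sum_jw_j\zeta_j\Big\|\le C\Big(\sum_jw_j^2\Big)^{1/2}.\tag{4}$$

### 3.2 A block of updates as one Euler step

Given a large $t$, set $m=\lfloor\eta/\alpha_t\rfloor$ and $n=t-m$. As $t\to\infty$, we have $m\to\infty$, $m\alpha_t\to\eta$, and $m/(t+k)\to\alpha\eta<1/4$. Hence $n\to\infty$. Since either $\alpha=0$ or $\rho=1$,
$$\frac{\alpha_t}{\alpha_n}=\Big(1-\frac m{t+k}\Big)^\rho\to1-\alpha\eta.\tag{5}$$
As $(1-\alpha\eta)^{-1}<1+3\eta$, for large $t$ we have
$$m\alpha_t\le\eta,\qquad \alpha_t\le\alpha_j\le(1+3\eta)\alpha_t\le2\alpha_t\quad(n\le j\le t).\tag{6}$$
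Define the rescaled Euler map and the block noise by
$$T_t(z)=\frac{\sqrt{\alpha_n}\,z+\eta\,\bar g(\sqrt{\alpha_n}\,z)}{\sqrt{\alpha_t}},\qquad W_t=\sqrt{\alpha_t}\sum_{j=n+1}^t\zeta_j.$$

**Lemma 3** For large $t$,
$$\mathbb E\|Z_t-T_t(Z_n)-W_t\|\le C\eta^2\,\mathbb E\|Z_n\|+C\eta^{3/2}.$$

*Proof.* Put $K=\eta\,\mathbb E\|\Delta_n\|+\sqrt{\eta\alpha_t}$ and $M=\max_{n\le j\le t}\mathbb E\|\Delta_j-\Delta_n\|<\infty$. Summing (1) and using $\|g(u,y)\|\le2\|u\|$, (4), and (6), we get
$$M\le4\eta\big(M+\mathbb E\|\Delta_n\|\big)+C\sqrt{\eta\alpha_t}.$$
Since $4\eta\le1/2$, it follows that $M\le CK$.

Let $\hat\mu$ be the empirical distribution of $y_{n+1},\dots,y_t$. Again by (1),
$$\begin{aligned}\sqrt{\alpha_t}\big(Z_t-T_t(Z_n)-W_t\big)={}&\sum_{j=n+1}^t\alpha_j\big[g(\Delta_{j-1},y_j)-g(\Delta_n,y_j)\big]\\&+\sum_{j=n+1}^t(\alpha_j-\alpha_t)\big[g(\Delta_n,y_j)+\zeta_j\big]\\&+\sum_y\big[m\alpha_t\hat\mu(y)-\eta\mu(y)\big]g(\Delta_n,y).\end{aligned}$$
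We bound the expected norm of each sum. The first is at most $4\eta M\le C\eta K$. The second is at most $C\eta K$, by (4) and $0\le\alpha_j-\alpha_t\le3\eta\alpha_t$. Conditioning on $\mathscr F_n$ bounds the third by
$$2\big(\eta\delta_m+|m\alpha_t-\eta|\big)\,\mathbb E\|\Delta_n\|,$$
which is at most $\eta^2\,\mathbb E\|\Delta_n\|\le\eta K$ for large $t$. Divide by $\sqrt{\alpha_t}$ and use $\alpha_n\le2\alpha_t$. □

### 3.3 Contraction towards the normal limit

The Lyapunov equation implies that a linear Euler step nearly preserves the law of $G$. We deduce this from the known fact that the trapezoidal rule preserves that law exactly (see Schurz 1999), which takes one line to verify.

**Lemma 4** We have $d\big((I+\eta B)G+\sqrt\eta\,W,\ G\big)\le C\eta^{3/2}$.

*Proof.* Let $H=\eta B/2$, so that $\|H\|\le3/16$. By (3),
$$(I+H)\Sigma_Q(I+H)^\top+\eta\Sigma_\zeta=(I-H)\Sigma_Q(I-H)^\top.$$
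The centered normal vector $G'=(I-H)^{-1}\big[(I+H)G+\sqrt\eta\,W\big]$ therefore has the law of $G$. Since $(I-H)^{-1}(I+H)=I+\eta B+O(\eta^2)$ and $(I-H)^{-1}=I+O(\eta)$, we obtain $\mathbb E\|G'-(I+\eta B)G-\sqrt\eta\,W\|\le C\eta^{3/2}$. □

*Proof of Theorem 1.* By (5), $\sqrt{\alpha_n/\alpha_t}$ tends to $\beta:=(1-\alpha\eta)^{-1/2}=1+\alpha\eta/2+O(\eta^2)$. We pass from $Z_t$ to $G$ in four steps, each valid for large $t$.

*Step 1: drop the remainder.* The norm is 1-Lipschitz, so $\mathbb E\|Z_n\|\le d_n+\mathbb E\|G\|$. Lemma 3 gives
$$d\big(Z_t,\ T_t(Z_n)+W_t\big)\le C\eta^2d_n+C\eta^{3/2}.$$

*Step 2: make the noise normal.* Given $\mathscr F_n$, the vector $T_t(Z_n)$ is constant, and a translate of a 1-Lipschitz function is 1-Lipschitz. The conditional form of Lemma 2 gives
$$d\big(T_t(Z_n)+W_t,\ T_t(Z_n)+\sqrt\eta\,W\big)\le\sqrt{m\alpha_t}\,\delta_m+\big|\sqrt{m\alpha_t}-\sqrt\eta\big|\,\mathbb E\|W\|=o(1).$$

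*Step 3: contract.* By Lemma 1(a), $T_t$ is Lipschitz with constant $\sqrt{\alpha_n/\alpha_t}\,(1-\kappa\eta)\le1-c\eta+C\eta^2$. So is $z\mapsto\mathbb E\phi(T_t(z)+\sqrt\eta\,W)$ for every 1-Lipschitz $\phi$. As $W$ is independent of $Z_n$ and $G$,
$$d\big(T_t(Z_n)+\sqrt\eta\,W,\ T_t(G)+\sqrt\eta\,W\big)\le(1-c\eta+C\eta^2)\,d_n.$$

*Step 4: linearize at the normal vector.* By Lemma 1(b), $T_t(z)\to\beta(I+\eta A)z$ for every fixed $z$. Lemma 1(a) and (6) give $\|T_t(z)\|\le2\|z\|$, so $T_t(G)\to\beta(I+\eta A)G$ in $L^1$ by dominated convergence. Since $\beta(I+\eta A)=I+\eta B+O(\eta^2)$, Lemma 4 gives
$$d\big(T_t(G)+\sqrt\eta\,W,\ G\big)\le C\eta^{3/2}+o(1).$$

Adding the four bounds, we find $t_0=t_0(\eta)$ such that, for all $t>t_0$, we have $0\le n<t$ and
$$d_t\le(1-c\eta+C\eta^2)\,d_n+C\eta^{3/2}.\tag{7}$$
Fix this $C$, take $\eta$ small enough that $C\eta\le c/2$, and put $b=2C\sqrt\eta/c$. Then (7) implies
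$$d_t-b\le(1-c\eta/2)(d_n-b).$$
By induction, $d_t\le\max\{b,d_0,\dots,d_{t_0}\}$ for all $t$, so $\ell=\limsup_td_t$ is finite. Since $n\to\infty$, taking upper limits gives $\ell-b\le(1-c\eta/2)(\ell-b)$. Thus $\ell\le b=2C\sqrt\eta/c$. Letting $\eta\downarrow0$ shows that $d_t\to0$. □

## 4 CONCLUSION

We derived the CLT for asynchronous Q-learning from the single inequality (7). The mean flow is linearized only at the fixed normal vector $G$, which is why the iterates never have to be localized near $Q^*$. The proof also gives slightly more than Theorem 1. It does not use aperiodicity, it applies unchanged to every $0<\rho<1$ in case (i), and it yields convergence in Wasserstein distance for deterministic $Q_0$. Future work could adapt the argument to exploration policies that change during learning.
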